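\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\g}{\mathfrak g}
\newcommand{\ph}{\varphi}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Exact Private Analog Computing Beyond Polynomials:\\ A Liouville Theorem and an Infinite Hierarchy of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A master node holds a real number $x$ and wishes to obtain $\ph(x)$ from $N$ workers, any $t$ of which may collude. Analog Lagrange coded computing solves this problem for polynomials by exchanging finitely many real numbers. We ask which real-analytic functions can be computed exactly in this way. We allow any finite number of rounds, any noise density, any algebraic operations at the master, and any worker operations that are smooth on almost every run. We require only that the mutual information leakage be finite on some interval of inputs. For $t<N\le 2t$ we give a complete answer: the computable functions are those built from algebraic functions, abelian integrals, and exponential maps of commutative algebraic groups. Beyond this range there is an infinite hierarchy. The polylogarithm of weight $D$ is computable with $(tD+1)^D$ workers but not with $Dt$ workers. If $\ph$ has a minimal linear differential equation over $\C(x)$ with connected Galois group, or of order at most two, then it is computable for some $N$ if and only if the Lie algebra of the group is nilpotent. For the Gaussian distribution function, the GELU activation, the Gamma function, and the Lambert function, the mutual information leakage is infinite for every $N$. Their optimal distinguishing leakage is exactly $t/N$, which is attained by disclosing $x$ to one random worker.
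\end{abstract}

\begin{IEEEkeywords}
Coded computing, analog secret sharing, instance hiding, differential Galois theory
\end{IEEEkeywords}

\section{Introduction}

Coded computing lets a master node use the processing power of worker nodes that it does not trust with its data. Lagrange coded computing (LCC) \cite{lcc} evaluates a polynomial of degree $D$ at one input with $Dt+1$ workers, and any $t$ of them learn nothing. It operates over a finite field, so real data must first be quantized. Soleymani, Mahdavifar, and Avestimehr removed this step with analog LCC (ALCC) \cite{alcc}. Their protocol rests on an exact identity between complex numbers, and the same messages serve at every precision. The price is a nonzero leakage, which they measure by the mutual information security (MIS) and distinguishing security (DS) metrics.

Over a finite field, every function is a polynomial. This is why the BGW protocol computes every function once $N\ge 2t+1$ \cite{bgw}, and why the input of every function can be hidden from sufficiently many workers \cite{bf}. In the analog domain, the restriction to polynomials leaves out most of the activation functions and likelihoods used in learning. It is therefore a basic question how far the analog approach extends. Can every analytic function be computed privately, given enough workers, interaction, and nonlinear encoding? If not, which ones can?

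\subsection{Our contribution}

We study exact protocols for a real-analytic function $\ph$ of one variable. The master is limited to algebraic operations and comparisons. The workers may apply any maps that are smooth on almost every run, including $\ph$ itself. We call $\ph$ \emph{$(N,t)$-computable} if, on some interval, a finite protocol of this kind has finite MIS leakage. Our results are as follows.

\begin{enumerate}
\item \emph{A complete classification without an honest majority.} For $t<N\le2t$, a function is $(N,t)$-computable if and only if it has a closed form in algebraic functions, abelian integrals, and exponential maps of commutative algebraic groups (Theorem~\ref{thm:liouville}). No differential equation is assumed for $\ph$ or for the workers' maps. Privacy alone forces the closed form.

\item \emph{An infinite hierarchy.} A new one-round protocol computes every hyperlogarithm of depth $D$ with $(tD+1)^D$ workers (Theorem~\ref{thm:hyper}). The polylogarithm $\Li_D$ needs at least $Dt+1$ workers, however many rounds are used (Corollary~\ref{cor:hierarchy}). Thus no fixed ratio $N/t$ plays the role that an honest majority plays over finite fields.

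\item \emph{A Galois criterion.} Let $\ph$ satisfy a linear differential equation over $\C(x)$, and take the one of least order. Computability requires the Lie algebra of its Galois group to be nilpotent, of a class $D$ with $N\ge Dt+1$. This is the LCC threshold with the nilpotency class in place of the degree. If the group is connected or the order is at most two, nilpotency also suffices for large $N$ (Theorem~\ref{thm:galois}).

\item \emph{Optimal leakage.} For the Gaussian distribution function, GELU, and the Airy, Bessel $J_0$, Gamma, and Lambert functions, the smallest possible DS leakage is exactly $t/N$ (Corollary~\ref{cor:special}).
\end{enumerate}

The impossibility results concern exact computation. They do not exclude approximations whose cost grows with the accuracy, or maps that violate our smoothness condition, such as those interleaving the digits of real numbers. For $N>2t$, we do not classify all analytic functions.

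\subsection{Related work}

Work following \cite{alcc} has studied leakage and accuracy for products and polynomials \cite{mh,hc}. Other functions have been treated by approximation \cite{bacc,ml}. Exact reductions for particular transcendental functions come from addition theorems and are familiar from program self-correction \cite{blr,rub}. Erata et al.\ \cite{erata} search for such reductions automatically and point out their use for hiding inputs. Lemma~\ref{lem:elem} below is this known idea, stated for algebraic groups. Our classification shows that, when $N\le 2t$, it accounts for every computable function.

Impossibility results over infinite domains are known for private computation on the integers \cite{cgk} and for key agreement with field operations \cite{wvd}. Smooth real-valued messages were studied, without privacy, by Abelson \cite{abelson}.

Several ideas in our proofs come from elsewhere. Pulling an iterated integral back by a rational map is a classical source of functional equations \cite{woj}; we randomize the map to obtain privacy. Our commutator argument resembles one used for subdirect products of groups \cite{bhms}. The Taylor embedding in Lemma~\ref{lem:extend} is a standard device \cite{umemura}, and the use of closed differential forms goes back to Ax \cite{ax}. Jaoui and Kirby \cite{jk} combine differential algebra and model theory to prove Liouville-type theorems for functions defined implicitly from exponentials. There the available functions are fixed. Here they are arbitrary, and only the information in their arguments is restricted.

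Section~\ref{sec:model} defines the model. Section~\ref{sec:ach} gives the protocols. Section~\ref{sec:priv} derives algebraic consequences of privacy, which Section~\ref{sec:class} uses to classify functions. Section~\ref{sec:conc} concludes the paper.

\section{System Model}\label{sec:model}

Let $1\le t\le N$, and let $\ph$ be real-analytic on an open interval. The input $x$ ranges over a compact subinterval $I$ of positive length. The noise $r\in\R^q$ is independent of $x$ and has an arbitrary density. Write $z=(z_0,\dots,z_q)=(x,r)$.

\begin{definition}
A \emph{protocol} for $\ph$ on $I$ is a finite list of real \emph{values} $z_0,\dots,z_q,v_1,\dots,v_\ell$. Each value is known to the master and to a prescribed set of workers. Each $v_m$ is obtained in one of two ways.
\begin{itemize}
\item The master applies a semialgebraic map to earlier values. This covers arithmetic with real constants, comparisons, and roots of polynomials.
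\item A worker applies a measurable map to earlier values that it knows, and it knows the result.
\end{itemize}
There must be an open set $\cZ$, of probability one when $x$ is uniform on $I$, with the following properties. On $\cZ$, every value is a $C^\infty$ function of $z$, every worker's map is $C^\infty$ near the point where it is evaluated, and $v_\ell=\ph(x)$.
\end{definition}

Complex numbers are treated as pairs of reals, and discrete coins are obtained by thresholding noise. The \emph{view} $Y_T$ of a set $T$ of workers is the list of all values known to some member of $T$. Following \cite{alcc}, the MIS and DS metrics are
\[
\eta_c=\max_{|T|\le t}\ \sup_{P_X} I(X;Y_T),\qquad
\eta_s=\max_{|T|\le t}\ \sup_{x,x'\in I}D_{\rm TV}(P_{Y_T|X=x},P_{Y_T|X=x'}),
\]
where $P_X$ ranges over the distributions on $I$.

\begin{definition}
The function $\ph$ is \emph{$(N,t)$-computable} if it has a protocol with $\eta_c<\infty$ on some interval $I$.
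\end{definition}

\begin{remark}
The model contains multiparty computation among the workers. The master shares $x$, relays messages, and recombines the shares of the output. Hence our impossibility results also apply to analog versions of BGW with semialgebraic sharing and recombination.
\end{remark}

\begin{remark}\label{rem:trivial}
Every $\ph$ has a protocol with $\eta_s\le t/N$. The master sends $x$ to one uniformly random worker and a fixed point of $I$ to all the others. Each worker applies $\ph$ to what it receives.
\end{remark}

We next define the closed forms that appear in the classification.

\begin{definition}
An \emph{elementary tower} is a chain $\C(x)=F_0\subset\dots\subset F_s$ of fields of meromorphic functions, on a complex neighborhood of an interval, in which each step has one of the following forms.
\begin{itemize}
\item[(E1)] $F_{i+1}$ is a finite algebraic extension of $F_i$.
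\item[(E2)] $F_{i+1}=F_i(y)$ with $y(x)=\int^{P(x)}\theta$. Here $\theta$ is a closed regular $1$-form on a smooth affine complex variety $S$, and $P\in S(F_i)$.
\item[(E3)] $F_{i+1}$ is generated over $F_i$ by the coordinates of $\exp_G(y)$. Here $G$ is a connected commutative complex algebraic group, and $y\in\Lie G\otimes F_i$.
\end{itemize}
We call $\ph$ \emph{Abel-elementary} if, on some subinterval, it lies in such a tower.
\end{definition}

This class contains Liouville's elementary functions, such as the sigmoid and softplus activations, as well as elliptic integrals and elliptic functions.

Finally, let $L\supset\C(x)$ be a differential field whose derivation $\partial$ extends $d/dx$. We also write $h'$ for $\partial h$, and $F\gen{h}$ for $F(h,h',\dots)$. A \emph{symmetry} of $L$ is a derivation $a:L\to L$ that commutes with $\partial$ and vanishes at $x$ and on all constants of $L$. We put
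\[
[a_1,\dots,a_n]=[a_1,[a_2,\dots,[a_{n-1},a_n]\dots]],
\]
which means $a_1$ when $n=1$. We use two basic facts about fields of characteristic zero with commuting derivations \cite[Ch.~II]{kolchin}. Two extensions of such a field embed in a common extension. Also, the field is linearly disjoint, over its own constants, from the constants of any extension.

\section{Achievability Analysis}\label{sec:ach}

Our protocols are assembled from \emph{blocks}. In a block, the master encodes a function of $x$ with fresh noise, sends one message to each worker, and recovers another function of $x$ exactly. Call a block \emph{diffuse} if the following holds for every $T$ with $|T|\le t$. The distinct numbers sent to $T$ lie in a fixed bounded set, and their joint conditional density given $x$ is bounded uniformly in $x$.

\begin{lemma}\label{lem:blocks}
A protocol consisting of diffuse blocks and operations of the master has $\eta_c<\infty$.
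\end{lemma}
\begin{IEEEproof}
Suppose that the density in one block is at most $b$ on a set of volume $v$. Comparison with the uniform distribution on that set bounds the mutual information by $\log(bv)$. The messages of different blocks are conditionally independent given $x$, so the total is at most the sum of these bounds.
\end{IEEEproof}

\begin{lemma}\label{lem:elem}
Every Abel-elementary function is $(t+1,t)$-computable, by diffuse blocks.
\end{lemma}
\begin{IEEEproof}
Take a small interval around a point $x_0$ where the generators of the tower, and the coefficients that define them, are regular. We compute the generators in order. The master performs the steps (E1) alone.

For (E3), the master draws $u_1,\dots,u_t$ uniformly from a small cube in $\Lie G$ and sets $u_{t+1}=y(x)-y(x_0)-\sum_{i\le t}u_i$. Worker $i$ receives $u_i$ and returns $\exp_G(u_i)$. The master adds the answers to the constant $\exp_G(y(x_0))$, using the algebraic group law. Any $t$ of the $u_i$ have a bounded density.

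For (E2), we use the generalized Albanese variety \cite{fw}: there are a morphism $j$ from $S$ to a connected commutative algebraic group $G$ and an invariant $1$-form $\varpi$ on $G$ with $\theta=j^*\varpi$. Hence
\[
y(x)=y(x_0)+\varpi(\log_G Q),\qquad Q=j(P(x))-j(P(x_0)),
\]
where $\log_G$ is the local inverse of $\exp_G$. The master draws $Q_1,\dots,Q_t$ uniformly from a small cube in algebraic local coordinates at the identity, and sets $Q_{t+1}=Q-\sum_{i\le t}Q_i$. Worker $i$ receives the coordinates of $Q_i$ and returns $\log_GQ_i$. These answers sum to $\log_GQ$. Translations preserve Haar measure, so this block is also diffuse.
\end{IEEEproof}

We now go beyond addition theorems. Let $c_1,\dots,c_D\in\C\setminus\{x_0\}$. The \emph{hyperlogarithm} of depth $D$ with these letters is
\begin{equation}\label{eq:hyper}
H(x)=\int_{0<s_1<\dots<s_D<1}\ \prod_{k=1}^D\frac{f'(s_k)}{f(s_k)-c_k}\,ds_k .
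\end{equation}
Here $f$ is any path from $x_0$ to $x$ inside a disc around $x_0$ that contains no $c_k$. The value does not depend on the path, since it arises by taking primitives $D$ times in the disc. The protocol uses this freedom as its source of noise.

\begin{theorem}\label{thm:hyper}
Near $x_0$, every hyperlogarithm of depth $D$ is computed by one diffuse block with $N=(tD+1)^D$ workers.
\end{theorem}
\begin{IEEEproof}
Let $d=tD+1$ and consider the paths
\[
f(s)=x_0+(x-x_0)s+s(1-s)g(s),\qquad g\in\C[s],\quad \deg g\le tD-1 .
\]
Let $g_0=\epsilon s^{tD-1}$. At $(x,g)=(x_0,g_0)$, the path and all critical values of $f$ are within $O(\epsilon)$ of $x_0$. Fix a small $\epsilon>0$. For $(x,g)$ near $(x_0,g_0)$, the path is then admissible, and each $f-c_k$ has $d$ simple roots $\rho_{k,1},\dots,\rho_{k,d}$ outside $[0,1]$. These roots are smooth semialgebraic functions of $(x,g)$.

Since $f'/(f-c_k)=\sum_i 1/(s-\rho_{k,i})$, equation \eqref{eq:hyper} becomes
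\[
H(x)=\sum_{i_1,\dots,i_D=1}^{d}J(\rho_{1,i_1},\dots,\rho_{D,i_D}),\qquad
J(\rho_1,\dots,\rho_D)=\int_{0<s_1<\dots<s_D<1}\prod_{k=1}^D\frac{ds_k}{s_k-\rho_k}.
\]
The master draws the coefficients of $g$ uniformly from a small cube around $g_0$. Each of the $d^D$ workers receives one tuple of roots and returns its value of $J$. The master adds the answers.

A coalition sees $m\le tD$ distinct roots. Differentiating $f(\rho)=c_k$ with $x$ fixed gives
\[
\delta\rho=-\frac{\rho(1-\rho)}{f'(\rho)}\,\delta g(\rho).
\]
By Lagrange interpolation, $\delta g$ takes arbitrary values at $m$ distinct points. Hence these $m$ roots, together with $x$ and $tD-m$ suitable coefficients of $g$, are local coordinates at $(x_0,g_0)$. If the cube and the interval are small enough, the roots therefore have a uniformly bounded conditional density. There are finitely many coalitions, so one choice serves them all.
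\end{IEEEproof}

\begin{remark}
In these protocols, additional workers make the leakage as small as desired. Assign the $N$ roles at random among $N'$ workers and send fixed messages to the rest. A coalition holds a role with probability at most $tN/N'$. Conditioning on the assignment shows that the leakage is at most $(tN/N')\eta_c$.
\end{remark}

\section{Privacy Analysis}\label{sec:priv}

\subsection{From leakage to power series}

Fix a protocol, and let $x$ be uniform on $I$. Let $B_T$ be the set of $z\in\cZ$ at which $\nabla x$ lies in the span of the gradients of the entries of $Y_T$. On this set, the view determines $x$ to first order.

\begin{lemma}\label{lem:sard}
If $|T|\le t$, then $\eta_s\ge\Pr(B_T)$. If moreover $\Pr(B_T)>0$, then $\eta_c=\infty$.
\end{lemma}
\begin{IEEEproof}
Rank conditions express $B_T$ as a finite union of locally closed sets. Hence $A=\{(x,Y_T(z)):z\in B_T\}$ is $\sigma$-compact. We claim that $\{x:(x,y)\in A\}$ is a null set for every $y$.

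For a subset $\sigma$ of the entries of $Y_T$, consider the manifold of points where these entries have independent gradients and equal $y_\sigma$. Let $z\in B_T$ satisfy $Y_T(z)=y$, and choose $\sigma$ to give a basis of the gradients at $z$. Then $z$ is a critical point of the function $x$ on that manifold. Sard's theorem proves the claim.

Thus $A$ has measure zero under $P_X\otimes P_{Y_T}$, and measure at least $\Pr(B_T)$ under $P_{X,Y_T}$. This proves the assertion about $\eta_c$. Now let $A_x=\{y:(x,y)\in A\}$. The average of $P_{Y_T|X=x}(A_x)-P_{Y_T|X=x'}(A_x)$ over independent uniform $x,x'$ is at least $\Pr(B_T)$, which proves the assertion about $\eta_s$.
\end{IEEEproof}

We say that $\ph$ is \emph{$n$-hidden} if it has a protocol whose workers can be partitioned into sets $T_1,\dots,T_n$, possibly empty, with $\Pr(\bigcup_jB_{T_j})<1$.

\begin{corollary}\label{cor:hidden}
If $\ph$ is $(N,t)$-computable and $N\le nt$, then $\ph$ is $n$-hidden. If $\ph$ is not $N$-hidden, then every protocol with $N$ workers, on any interval, has $\eta_c=\infty$ and $\eta_s\ge t/N$.
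\end{corollary}
\begin{IEEEproof}
For the first claim, apply Lemma~\ref{lem:sard} to a partition into sets of size at most $t$. For the second, the sets $B_{\{i\}}$ cover almost every $z$, and $B_T\supset B_{\{i\}}$ for $i\in T$. So the average of $\Pr(B_T)$ over all sets $T$ of size $t$ is at least $t/N$.
\end{IEEEproof}

We now replace the values by their Taylor series at a point $z^*$. Let $U_0$ be the fraction field of $\C[[z-z^*]]$, with derivations $\partial_k=\partial/\partial z_k$. Since $\ph$ is analytic, $U_0$ contains a copy of $\C(x)\gen\ph$, and $v_\ell=\ph$ there. Write $Y_j$ for $Y_{T_j}$.

\begin{lemma}\label{lem:formal}
If $\ph$ is $n$-hidden, then $z^*\in\cZ$ can be chosen so that the following hold in $U_0$.
\begin{itemize}
\item[(a)] For each $j$, $\nabla x$ is not in the $U_0$-span of the gradients of the entries of $Y_j$.
\item[(b)] Every value computed by the master is algebraic over the field generated over $\C$ by the earlier values.
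\end{itemize}
\end{lemma}
\begin{IEEEproof}
Almost every zero of a smooth function $h$ has infinite order. Indeed, each zero of finite order lies on one of the countably many hypersurfaces $\{\partial^\alpha h=0,\ \nabla\partial^\alpha h\ne0\}$. Choose $z^*\notin\bigcup_jB_{T_j}$ outside these null sets, for each of the finitely many functions $h$ used below.

Let the Jacobian of $Y_j$ have rank $\rho$ at $z^*$. Its minors of size $\rho+1$ vanish at $z^*$, so their series vanish, and its rank over $U_0$ is $\rho$. Appending $\nabla x$ gives rank $\rho+1$ at $z^*$, and therefore over $U_0$. This proves (a).

Let $v=g(w)$ be a step of the master. The graph of $g$ is described by the signs of finitely many polynomials. Its fiber over $w(z^*)$ is a single point, so one of these polynomials vanishes at that point without vanishing identically in $v$. A suitable derivative $p$ of it with respect to $v$ satisfies $p(w,v)=0$ and $p_v(w,v)\ne0$ at $z^*$. By the choice of $z^*$, both relations hold in $U_0$. This proves (b).
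\end{IEEEproof}

\subsection{An obstruction from symmetries}

The idea of this subsection is that a coalition that does not determine $x$ cannot detect a symmetry of a function of $x$. The symmetries that it cannot detect form a Lie ideal. A commutator with one entry from each of these ideals is then undetectable by every worker, so it cannot change the output. To make this precise, we first show how to extend derivations.

Let $\Delta$ be a finite set of commuting derivations and $\Delta'\subset\Delta$. For a $\Delta$-field $U$, let $K(U)$ be the subfield annihilated by $\Delta'$.

\begin{lemma}\label{lem:extend}
Let $U\subset U'$ be $\Delta$-fields. Let $\xi:U\to U'$ be a derivation that commutes with $\Delta$ and vanishes on $K(U)$. Then there is a $\Delta$-field $U''\supset U'$ such that $\xi$ extends to a derivation $U'\to U''$ that commutes with $\Delta$ and vanishes on $K(U')$.
\end{lemma}
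\begin{IEEEproof}
The fields $U$ and $K(U')$ are linearly disjoint over $K(U)$. So $\xi$ extends $K(U')$-linearly to their compositum $E$, which is a $\Delta$-field. This extension commutes with $\Delta$, because it does so on $U$ and on $K(U')$. Extend it further to any derivation $\delta:U'\to U'$.

Write $\Delta=\{D_k\}$, and let $U''$ be the fraction field of $U'[[s]]$, with $D_k$ acting as $\partial/\partial s_k$. Embed $U'$ in $U''$ by the $\Delta$-homomorphism $\tau$ below, and define $\xi'$ alongside it:
\[
\tau(h)=\sum_\alpha D^\alpha h\,\frac{s^\alpha}{\alpha!},\qquad
\xi'(h)=\sum_\alpha\delta(D^\alpha h)\,\frac{s^\alpha}{\alpha!}.
\]
Then $\xi'(gh)=\tau(g)\xi'(h)+\tau(h)\xi'(g)$, and $\xi'$ commutes with $\Delta$. For $h\in E$ we have $\delta D^\alpha h=D^\alpha\xi h$, so $\xi'(h)=\tau(\xi h)$. Hence $\xi'$ is the required extension.
\end{IEEEproof}

\begin{theorem}\label{thm:comm}
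Let $\ph$ be $n$-hidden, and let $L\supset\C(x)\gen\ph$ be a differential field. For $j=1,\dots,n$, let $L_j\subset L$ be a differential subfield that contains $x$ and has constant field $\C$, and let $a_j$ be a symmetry of $L_j$. Then the $a_j$ extend to symmetries $\xi_j$ of a differential field $L^*\supset L$ such that
\[
[\xi_1,\dots,\xi_n]\,\ph=0 .
\]
In particular, if $L$ has constant field $\C$, then every $n$-fold commutator of symmetries of $L$ annihilates $\ph$.
\end{theorem}
\begin{IEEEproof}
Let $\partial_0$ act on $L$ as $\partial$, and let $\partial_1,\dots,\partial_q$ act as zero. Embed $L$ and $U_0$, over $\C(x)\gen\ph$, in a common differential field $U_1$.

\emph{Step 1: coordinates for each coalition.} Fix $j$, and choose a maximal subtuple $y$ of $Y_j$ with independent gradients over $U_0$. By Lemma~\ref{lem:formal}(a), we can append some of the $z_k$ to $(x,y)$ and obtain a tuple $w=(w_0,\dots,w_q)$, with $w_0=x$, whose gradients form a basis. Let $\Delta_j=\{D_0,\dots,D_q\}$ be the $U_0$-linear combinations of the $\partial_k$ with $D_kw_l=\delta_{kl}$. They commute, because their brackets annihilate $w$. In the same way, any extension of $U_0$ as a $\Delta_j$-field is an extension for the commuting derivations $\partial_k=\sum_l(\partial_kw_l)D_l$, and conversely.

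Let $\Delta_j'$ consist of those $D_k$ for which $w_k$ is not an entry of $y$. Let $K_j(\cdot)$ denote its field of constants. All entries of $Y_j$ lie in $K_j(U_0)$. On $L$, the derivation $D_0\in\Delta'_j$ acts as $\partial$ and the other $D_k$ act as zero. Hence $K_j(L_j)=\C$, and $a_j$ commutes with $\Delta_j$.

\emph{Step 2: simultaneous extension.} Starting from $a_j:L_j\to U_1$, apply Lemma~\ref{lem:extend} for $j=1,\dots,n,1,\dots,n,\dots$ in turn. Each application extends the $j$-th derivation to the whole current field, with values in a larger field. On the union $U$ of these fields, we obtain derivations $\tilde\xi_j:U\to U$. Each $\tilde\xi_j$ extends $a_j$, commutes with $\Delta_j$, and vanishes on $K_j=K_j(U)$.

\emph{Step 3: the ideals.} Let $\cT=\bigoplus_kU\partial_k$. Let $\mathfrak n$ be the Lie algebra of $\C$-linear derivations $\xi$ of $U$ with $[\xi,\cT]\subset\cT$. It contains every $\tilde\xi_j$, and it contains $\cT$ as an ideal. Using the coordinates of coalition $j$, put
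\[
p_j(\xi)=\xi-\sum_k\xi(w_k)D_k .
\]
This is the unique element of $\xi+\cT$ that annihilates $w$. By uniqueness, $p_j:\mathfrak n\to\mathfrak n$ is a homomorphism of Lie algebras. The bracket $[p_j(\xi),D_k]$ lies in $\cT$ and annihilates $w$, so it is zero. Therefore $p_j(\xi)$ maps $K_j$ into itself, and
\[
\mathfrak h_j=\{\xi\in\mathfrak n:\ p_j(\xi)\text{ vanishes on }K_j\}
\]
is the kernel of a homomorphism. Thus $\mathfrak h_j$ is an ideal of $\mathfrak n$, and it contains $\cT$. It also contains $\tilde\xi_j$. Indeed, $\tilde\xi_j$ vanishes on $K_j$, and for each $k$ either $w_k\in K_j$ or $D_k$ vanishes on $K_j$.

Define $\xi_j=\tilde\xi_j-\sum_k\tilde\xi_j(z_k)\partial_k\in\mathfrak h_j$. It annihilates $z$, so it commutes with every $\partial_k$ by the argument just given. Hence it preserves
\[
L^*=\{h\in U:\partial_1h=\dots=\partial_qh=0\}\supset L .
\]
The constants of $L^*$ lie in $K_j$, so $\xi_j$ is a symmetry of $L^*$. It agrees with $a_j$ on $L_j$, because $\tilde\xi_j(x)=0$.

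\emph{Step 4: running the protocol.} The commutator $\zeta=[\xi_1,\dots,\xi_n]$ lies in every $\mathfrak h_j$ and annihilates $z$. We show by induction that it annihilates every value. For the master's values this follows from Lemma~\ref{lem:formal}(b). Suppose that a worker in $T_j$ computes $v=g(u_1,\dots,u_k)$. Then $v$ and the $u_i$ lie in $K_j$. On $K_j$, the derivation $\zeta$ agrees with an element of $\cT$, and elements of $\cT$ obey the chain rule. Therefore
\[
\zeta v=\sum_i\frac{\partial g}{\partial u_i}(u)\,\zeta u_i=0 .
\]
Taking the last value gives $\zeta\ph=0$.
\end{IEEEproof}

\begin{corollary}\label{cor:affine}
Let $L\supset\C(x)\gen\ph$ have constant field $\C$ and symmetries $a,b$ with $[a,b]=-b$ and $b\ph\ne0$. Then $\ph$ is not $n$-hidden for any $n$. In particular, every $n$-hidden function satisfies an algebraic differential equation.
\end{corollary}
\begin{IEEEproof}
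We have $[a,\dots,a,b]\ph=\pm b\ph\ne0$, so Theorem~\ref{thm:comm} gives the first claim. If $\ph,\ph',\dots$ are algebraically independent over $\C(x)$, define $a\ph^{(k)}=\ph^{(k)}$ for $k\ge0$, $b\ph=1$, and $b\ph^{(k)}=0$ for $k\ge1$.
\end{IEEEproof}

\subsection{An obstruction from the order of the messages}

Theorem~\ref{thm:comm} does not separate explicit formulas from implicit ones. For that purpose we use the fact that each worker's step produces only quantities that stay fixed while $x$ moves.

\begin{lemma}\label{lem:chain}
If $\ph$ is $n$-hidden, there are subfields $\C(z)=E_0\subset\dots\subset E_\ell\subset U_0$, closed under all $\partial_k$, with $\ph\in E_\ell$ and with the following property. For each $m$, either $E_m$ is algebraic over $E_{m-1}$, or there is $V\in\bigoplus_kE_{m-1}\partial_k$ such that $Vx=1$ and $E_m$ is generated over $E_{m-1}$ by constants of $V$.
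\end{lemma}
\begin{IEEEproof}
For a step of the master, adjoin $v_m$ and use Lemma~\ref{lem:formal}(b). For a worker's step $v_m=g(u)$, adjoin the series of all partial derivatives $(\partial^\alpha g)(u)$. By the chain rule, the resulting field is closed under the $\partial_k$. The linear system $Vx=1$, $Vu=0$ has coefficients in $E_{m-1}$. It is solvable over $U_0$ by Lemma~\ref{lem:formal}(a), and hence over $E_{m-1}$. Any solution annihilates all the adjoined elements.
\end{IEEEproof}

\section{Classification of Computable Functions}\label{sec:class}

\subsection{Computation without an honest majority}

We need two published results. In both, $F$ is an algebraically closed ordinary differential field with constant field $\C$.

\emph{Fact A} (nonorthogonality to the constants; \cite[Ch.~7, \S4]{pillay}, \cite{poizat}). Let $F\gen\ph$ have constant field $\C$. In some differential extension, let $E\supset F$ be a differential field that is algebraically independent of $F\gen\ph$ over $F$. Suppose that this independence fails after some constants are adjoined to $E$. Then there is $\psi\in F\gen\ph\setminus F$ such that $F\gen\psi$ embeds in a strongly normal extension $M$ of $F$.

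\emph{Fact B} (\cite[Ch.~VI]{kolchin}). A strongly normal extension $M$ of $F$ has the form $F(P)$, where $P$ is a generic point over $F$ of a connected complex algebraic group $G$, and $P'P^{-1}\in\Lie G\otimes F$. The group $G(\C)$ acts by right translations as differential automorphisms of $M/F$. The intermediate differential fields are the fixed fields of the algebraic subgroups. In particular, $\Lie G$ acts on $M$ by symmetries that vanish on $F$.

\begin{theorem}\label{thm:liouville}
Let $t<N\le2t$. A real-analytic function is $(N,t)$-computable if and only if it is Abel-elementary.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:elem} gives one direction. For the other, $\ph$ is $2$-hidden by Corollary~\ref{cor:hidden}. By Corollary~\ref{cor:affine}, $\C(x)\gen\ph$ has finite transcendence degree. Among all elementary towers on all subintervals, choose one whose top field $F_s$ minimizes the transcendence degree of $F_s\gen\ph$ over $F_s$.

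Let $F$ be the algebraic closure of $F_s$, taken inside an algebraic closure of $F_s\gen\ph$. The latter field has constant field $\C$, and any finitely many of its elements are meromorphic functions near a smaller interval. If $\ph\in F$, we are done. Suppose that $\ph\notin F$.

\emph{Step 1: a point on a commutative group.} Embed $F\gen\ph$ and $U_0$ in a common field, as in the proof of Theorem~\ref{thm:comm}. The noise variables are algebraically independent over $F\gen\ph$, since $\partial_1,\dots,\partial_q$ annihilate that field. So, with the fields of Lemma~\ref{lem:chain}, $F\gen\ph$ is algebraically independent of $FE_0$ over $F$, but not of $FE_\ell$. Let $m$ be the first index at which independence fails. Step $m$ is not algebraic. Its derivation $V$ preserves $FE_{m-1}$ and acts on $F\gen\ph$ as $\partial$. Fact A therefore gives $\psi$ and $M$, and Fact B gives $G$ and $P$.

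Embed $M$ and $F\gen\ph$ in a common differential field over $F\gen\psi$. For $a,b\in\Lie G$, Theorem~\ref{thm:comm} extends $[a,b]$ to a symmetry that annihilates $\ph$. This symmetry also annihilates $F$, and hence $F\gen\psi$. So the subgroup $H$ that fixes $F\gen\psi$ contains the commutator subgroup of $G$. Replace $G$ by $G/H$ and $P$ by its image. Now $G$ is commutative, and
\begin{equation}\label{eq:P}
P\in G(F\gen\ph)\setminus G(F),\qquad \varpi(P')\in F\ \text{ for every invariant $1$-form }\varpi .
\end{equation}

\emph{Step 2: symmetries of the tower.} Invariant forms on a commutative group are closed. A step (E2) contributes a closed K\"ahler differential $dy-Q^*\theta$, where $Q$ is the point at which the integral is evaluated. A step (E3), with $Q=\exp(y)$, contributes the closed differentials $Q^*\varpi-d(\varpi(y))$. All of these vanish on $\partial$, and together with $dx$ they span $\Omega_{F/\C}$. Choose a basis $dx,\omega_1,\dots,\omega_e$ from among them. The dual basis has the form $\partial,a_1,\dots,a_e$. Its members commute because the basis forms are closed. Hence $a_1,\dots,a_e$ are commuting symmetries of $F$.

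\emph{Step 3: the logarithm of $P$ is an abelian integral.} Fix an invariant form $\varpi$ on $G$, and put $\beta=\varpi(P')\in F$. Extend $F\gen\ph$, without new constants, to a field $L$ containing elements $y,y_1,\dots,y_e$ with
\[
y'=\beta,\qquad y_k'=a_k\beta .
\]
Let $\xi,\chi$ be symmetries of an extension of $L$. We claim that
\begin{equation}\label{eq:kill}
\text{if $[\xi,\chi]$ annihilates $F$ and $\ph$, then $[\xi,\chi]\,y=0$.}
\end{equation}
The form $\omega=dy-P^*\varpi$ is closed and satisfies $\omega(\partial)=0$. From $0=d\omega(\partial,\xi)=\partial(\omega(\xi))$ we see that $\omega(\xi)$ is a constant, and so is $\omega(\chi)$. Then $0=d\omega(\xi,\chi)=-\omega([\xi,\chi])$. By \eqref{eq:P}, $[\xi,\chi]$ annihilates the coordinates of $P$. This proves \eqref{eq:kill}.

We first deduce that $y_k\in F$. Otherwise $y_k$ is transcendental over $F$, and $\partial/\partial y_k$ is a symmetry of $F(y_k)$. Theorem~\ref{thm:comm} extends $\partial/\partial y_k$ and $a_k$ to symmetries $\xi$ and $\chi$ whose commutator annihilates $\ph$. It also annihilates $F$. Since $(\xi y)'=0$ and $(\chi y)'=y_k'$, both $\xi y$ and $\chi y-y_k$ are constants. Hence $[\xi,\chi]y=\xi y_k=1$, contrary to \eqref{eq:kill}.

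Next apply Theorem~\ref{thm:comm} to the commuting pair $a_k,a_l$. Their extensions send $y$ to $y_k$ and $y_l$, up to constants. So \eqref{eq:kill} gives $a_ky_l=a_ly_k$. Together with $y_k'=a_k\beta$, this says that
\[
\theta=\beta\,dx+\sum_k y_k\,\omega_k\ \in\ \Omega_{F/\C}
\]
is closed. The form $\theta$ is defined over a finite extension of $F_s$, and it is regular on some smooth affine model $S$ of that extension. Since $\theta(\partial)=\beta$, adjoining a primitive of $\beta$ is a step (E2), taken at the generic point of $S$.

\emph{Step 4: contradiction.} Apply Step 3 to a basis of the invariant forms. On a smaller interval, this places $\log_GP$ in an elementary tower over $F_s$. One step (E3) then adjoins $P$. By \eqref{eq:P}, $P$ is algebraic over $F_s\gen\ph$ but not over $F_s$. So $\ph$ and its derivatives have smaller transcendence degree over the new tower, contrary to the choice of $F_s$.
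\end{IEEEproof}

\subsection{Solutions of linear differential equations}

Suppose that $\ph\neq 0$ satisfies a homogeneous linear differential equation over $\C(x)$, and take the monic one of least order. Let $\mathcal S$ be its solution space near a nonsingular point. Let $M$ be the Picard--Vessiot field generated by $\mathcal S$, and let $G\subset GL(\mathcal S)$ be the Galois group. Its Lie algebra $\g$ is the algebra of symmetries of $M$ \cite[Thm.~1.27]{vdps}. We say that $\g$ has \emph{class} $D$ if $D\ge 0$ is the least integer such that all $(D+1)$-fold commutators vanish.

\begin{theorem}\label{thm:galois}
With this notation, the following hold.
\begin{itemize}
\item[(a)] If $\g$ is not nilpotent, then every protocol for $\ph$ has $\eta_c=\infty$ and $\eta_s\ge t/N$.
\item[(b)] If $\g$ has class $D$ and $\ph$ is $(N,t)$-computable, then $N\ge Dt+1$.
\item[(c)] Suppose that $G$ is connected or that the order is at most two. Then, for each $t$, $\ph$ is $(N,t)$-computable for some $N$ if and only if $\g$ is nilpotent. When the order is at most two, one can take $N=t+1$.
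\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\ph$ be $n$-hidden, and let $\g_n$ be the span of the $n$-fold commutators. By Theorem~\ref{thm:comm}, the common kernel of $\g_n$ in $\mathcal S$ contains $\ph$. This kernel is $G$-stable, because $\g_n$ is stable under conjugation. A $G$-stable subspace is the solution space of an equation over $\C(x)$. By minimality, the kernel is all of $\mathcal S$, so $\g_n=0$. Parts (a) and (b), and necessity in (c), now follow from Corollary~\ref{cor:hidden}.

Conversely, let $\g$ be nilpotent. The identity component $G^\circ$ is the direct product of a torus and a unipotent group. Its fixed field $k$ is a finite extension of $\C(x)$. Decompose $\mathcal S$ into weight spaces $\mathcal S_\lambda$ for the torus. Each contains some $u_\lambda\ne0$ fixed by the unipotent factor. Then $u_\lambda'/u_\lambda\in k$, so $u_\lambda$ is Abel-elementary, and $G^\circ$ acts unipotently on $u_\lambda^{-1}\mathcal S_\lambda$.

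Let $W\subset M$ be any nonzero finite-dimensional space on which $G^\circ$ acts unipotently. It contains a fixed element $w_1\ne0$, which lies in $k$. The space $(W/w_1)'$ is of the same kind and has smaller dimension. By induction, the elements of $W$ are $k$-linear combinations of iterated integrals of elements of $k$, of depth less than $\dim W$.

If the order is at most two, the depth is at most one. Then $\ph$ is Abel-elementary, and Lemma~\ref{lem:elem} applies. If $G$ is connected, then $k=\C(x)$. Partial fractions and integration by parts express the iterated integrals as $\C(x)$-linear combinations of $1$ and hyperlogarithms. Lemmas~\ref{lem:blocks} and~\ref{lem:elem} and Theorem~\ref{thm:hyper} complete the proof.
\end{IEEEproof}

\subsection{Special functions}

Let $\Li_D(x)=\sum_{m\ge1}x^m/m^D$ for $0<x<1$.

\begin{corollary}\label{cor:hierarchy}
For all $D,t\ge1$, the least $N$ for which $\Li_D$ is $(N,t)$-computable satisfies
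\[
Dt+1\le N\le (tD+1)^D .
\]
\end{corollary}
\begin{IEEEproof}
Near any $x_0\in(0,1)$, $\Li_D$ is a linear combination of $1$ and hyperlogarithms of depth at most $D$ with letters $0$ and $1$. This gives the upper bound.

The functions $\log x,\Li_1,\dots,\Li_D$ are algebraically independent over $\C(x)$ \cite{ddms}. On the field that they generate, define $\C(x)$-linear derivations by
\[
a(\log x)=1,\quad a(\Li_k)=0,\qquad b(\log x)=0,\quad b(\Li_k)=\frac{(\log x)^{k-1}}{(k-1)!}.
\]
They are symmetries, since $\Li_1'=1/(1-x)$ and $\Li_k'=\Li_{k-1}/x$. The $D$-fold commutator $[a,\dots,a,b]$ sends $\Li_D$ to $a^{D-1}b\Li_D=1$. By Theorem~\ref{thm:comm}, $\Li_D$ is not $D$-hidden, and Corollary~\ref{cor:hidden} gives the lower bound.
\end{IEEEproof}

For example, $\Li_3$ is privately computable, but not with $N=2t+1$ workers.

\begin{corollary}\label{cor:special}
Let $\ph$ be the Gaussian distribution function $\Phi$, the GELU function $x\Phi(x)$, the Airy function $\mathrm{Ai}$, the Bessel function $J_0$, or, for $x>0$, the Gamma function or the Lambert function $W$. For all $1\le t\le N$ and every interval $I$, every protocol for $\ph$ has $\eta_c=\infty$, and the minimum of $\eta_s$ over all protocols is $t/N$.
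\end{corollary}
\begin{IEEEproof}
Remark~\ref{rem:trivial} attains $t/N$. The Airy equation and the Bessel equation of order zero have Galois group $SL_2$ \cite{vdps,kolchin68}, so Theorem~\ref{thm:galois}(a) applies to them. By Corollary~\ref{cor:hidden}, it remains to show that the other four functions are not $N$-hidden.

By H\"older's theorem, $\Gamma$ satisfies no algebraic differential equation, so Corollary~\ref{cor:affine} applies. By Liouville's theorem, $\Phi$ is not elementary, so $\Phi'$ and $\Phi$ are algebraically independent over $\C(x)$. Since $\Phi''=-x\Phi'$, the rules
\[
a\Phi=\Phi,\quad a\Phi'=\Phi',\qquad b\Phi=1,\quad b\Phi'=0
\]
define symmetries with $[a,b]=-b$. Corollary~\ref{cor:affine} then covers both $\Phi$ and $x\Phi$.

For $W$ we use a result of Rosenlicht \cite{ros} (see also \cite[\S6]{marker}). If $w$ is transcendental over an ordinary differential field $E$ of characteristic zero and $w'=w/(1+w)$, then $E(w)$ and $E$ have the same constants. By linear disjointness, $w$ then remains transcendental when constants are adjoined to $E$.

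Suppose that $W$ is $N$-hidden, and take the chain of Lemma~\ref{lem:chain}. The function $W$ is transcendental over $E_0=\C(z)$. For each derivation $V$ in the chain we have $(xV)W=W/(1+W)$. Applying Rosenlicht's result with the derivation $xV$ shows, step by step, that $W$ is transcendental over every $E_m$. This contradicts $W\in E_\ell$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We have studied exact private computation with finitely many real messages, an algebraic master, and smooth workers. In this model, the completeness theorems of finite-field computation fail. With $t<N\le 2t$ workers, the computable functions are precisely the Abel-elementary ones. More workers yield an infinite hierarchy, and several common functions are out of reach for every number of workers. The sigmoid can be hidden by two workers, whereas for GELU no protocol has smaller DS leakage than disclosure to a random worker.

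Three questions remain open. The first is whether nilpotency suffices in Theorem~\ref{thm:galois} for disconnected groups of any order. This would follow from a counterpart of Theorem~\ref{thm:hyper} on curves of positive genus. The second is the exact number of workers needed for $\Li_D$; our bounds agree only for $D=1$. The third is how fast the cost of privately approximating a function such as GELU must grow as the error tends to zero.

\end{document}
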